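# On Learning Rectangles from the Marginals of Ambiguous Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Auer showed that axis-parallel rectangles in $\mathbf R^d$ can be learned from $O(m_0)$ multiple-instance examples with $r$ independent instances each, where $m_0=d^2r\epsilon^{-2}\ln(d/\delta)$. His algorithm uses only the labels and the one-dimensional marginals of the sample. We prove that no learner with this information can save more than a constant factor. This holds whenever $d\ge4$, $r\ge2$, $\epsilon,\delta\le1/128$, and $r/\epsilon$ exceeds a fixed polynomial in $d$ and $\ln m_0$.

More generally, let the learner see the exact $k$-dimensional marginals of blocks of at least $s$ examples, where $k\le d^{0.49}/2$ and $s\le 1/(128\epsilon)$. If $rs$ exceeds a fixed polynomial in $d^k$ and $\ln m_0$, the sample complexity is $\Theta(m_0/k^2)$. For large $r$ this covers learners that see the marginals of every example separately. The lower bounds allow unlimited computation and use no complexity assumptions.

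**Keywords:** computational learning theory, multiple instance problem, axis-parallel rectangles, lower bounds, marginals.

## 1 Introduction and statement of results

### 1.1 The multiple instance model

The target is an unknown rectangle $C=\prod_{i=1}^d[0,b_i]$ with all $b_i\ge0$. An *example* consists of $r$ *instances* drawn independently from an unknown distribution $D$ on $\mathbf R^d$. Its label is positive if and only if some instance lies in $C$. Labels of this kind were introduced by [Dietterich et al., 1997].

The *error* of a hypothesis $\hat C\subseteq\mathbf R^d$ is the probability that $\hat C$ and $C$ label a new example differently. A learner has *accuracy* $\epsilon$ and *confidence* $\delta$ if, for all $D$ and $C$, its hypothesis has error less than $\epsilon$ with probability at least $1-\delta$. We denote the number of examples by $m$ and put

$$m_0=\frac{d^2r}{\epsilon^2}\ln\frac d\delta .$$

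All constants hidden in asymptotic notation are absolute.

### 1.2 Learning from marginals

The *$k$-marginals* of a finite multiset in $\mathbf R^d$ are its projections, with multiplicities, onto all sets of $k$ coordinates. They determine the sum over the multiset of every function of $k$ coordinates.

**Definition 1.1** *A $(k,s)$-learner fixes in advance a partition of the sample into blocks of at least $s$ examples. Each block has two* pools*: the instances of its positive examples, and the instances of its negative examples. The learner receives all labels and the exact $k$-marginals of every pool. It may use randomness and unlimited computation.*

A $(1,1)$-learner can use the minimum, maximum, quantiles and histogram of each feature in each example. A $(2,1)$-learner can also use all scatter plots and covariances. A $(k,m)$-learner sees only the marginals of the whole sample, separated by label.

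### 1.3 Previous and new results

The first efficient learner for arbitrary $D$ is due to [Auer et al., 1997]. Its sample size was reduced by [Blum and Kalai, 1998] and then by Auer.

**Theorem 1.2 ([Auer, 2000])** *Rectangles are learnable from $m=O(m_0)$ examples in time $O(drm\log m)$.*

Auer's algorithm is a $(1,m)$-learner. With full access to the sample and unlimited time, far fewer examples suffice. The class induced on examples has VC dimension $O(d\log 2r)$ [Sabato and Tishby, 2012], so any consistent rectangle is a good hypothesis after $\tilde O(d/\epsilon)$ examples [Blumer et al., 1989].

One might therefore hope to remove the factor $r$, a factor $d$ or $1/\epsilon$, or at least the logarithm, by processing Auer's statistics more carefully. Our main result rules this out under the conditions below.

**Theorem 1.3** *There are constants $c_1,c_2>0$ with the following property. Let*

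$$r\ge2,\qquad 1\le k\le\tfrac12\sqrt d,\qquad \delta\le\tfrac1{128},\qquad 1\le s\le\tfrac1{128\epsilon},\tag{1}$$

*and suppose that $rs\ge(d^k\ln m_0)^{c_1}$. Then every $(k,s)$-learner with accuracy $\epsilon$ and confidence $\delta$ needs*

$$m\ \ge\ c_2\,\frac{d^2r}{k^2\epsilon^2}\ln\frac d\delta$$

*examples, even if $D$ is supported on $\{0,1\}^d$.*

Two choices of $s$ are of particular interest.

- For $s=1$, the last condition holds for all large $r$ when the other parameters are fixed.
- For $s=\lfloor1/(128\epsilon)\rfloor$, it holds for every $r\ge2$ once $\epsilon$ is small enough. This case covers all learners with a single block. Indeed, a successful learner always has $m\ge s$, since otherwise it is unlikely to see a point that occurs in a $2\epsilon$ fraction of the examples.

For $k=1$ the dimension may be much larger than $rs$, and only the logarithm is affected.

**Theorem 1.4** *There are constants $c_3,c_4>0$ such that, if (1) holds with $k=1$ and $rs\ge(\ln m_0)^{c_3}$, then every $(1,s)$-learner with accuracy $\epsilon$ and confidence $\delta$ needs $m\ge c_4\,d^2r\epsilon^{-2}\ln\min\{d,rs\}$ examples.*

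The factor $k^2$ in Theorem 1.3 can actually be gained.

**Theorem 1.5** *Let $1\le k\le\frac12\sqrt d$ and $T=\lceil\ln d/\ln(d/k^2)\rceil$. For all $r\ge1$ and $\epsilon,\delta\in(0,1)$ there is a $(k,m/T)$-learner with accuracy $\epsilon$ and confidence $\delta$ that uses $m=O(T^3m_0/k^2)$ examples, where $m/T\ge1/\epsilon$. Its hypothesis can be computed from the sample in time $O(drm\log m)$.*

If $k\le d^{0.49}/2$, then $T\le50$ and the bounds match.

**Corollary 1.6** *Under the assumptions of Theorem 1.3, and for $k\le d^{0.49}/2$, the optimal sample size of a $(k,s)$-learner is*

$$\Theta\left(\frac{d^2r}{k^2\epsilon^2}\ln\frac d\delta\right).$$

**Remark 1.7** Some lower bound on $rs$ is necessary. If $s=1$ and $r<2^k$, the marginals determine the instances of each example, so $\tilde O(d/\epsilon)$ examples suffice. To see this, note that the difference of two distinct multisets of size $r$ is supported on fewer than $2^{k+1}$ points. Repeatedly fixing a nonconstant coordinate to its rarest value isolates one of these points in at most $k$ steps.

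We know of no earlier lower bound for multiple-instance learning from marginals. The closest model is learning with a restricted focus of attention [Ben-David and Dichterman, 1998], where the learner chooses one set of $k$ coordinates of each point. Our learner sees all such projections of the same pool. A quadratic dependence on $1/\epsilon$ also appears in statistical query lower bounds for noisy halfspaces [Diakonikolas et al., 2023]. There an adversary may perturb the answers. Our counts are exact, so the proof must also exclude any use of their arithmetic structure.

Several tools are borrowed. The interpolation nodes in Lemma 2.6 and their analysis come from the dual polynomial for OR of [Špalek, 2008]. Lemma 3.1 is a variant of the Chebyshev construction behind approximate inclusion–exclusion [Linial and Nisan, 1990], where the ratio $d/k^2$ already occurs. Lemma 2.2 is an asymmetric form of Assouad's averaging argument. Section 3 uses a weighted version of Auer's estimator.

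## 2 A lower bound for learning from marginals

### 2.1 Basic idea

We assume (1) throughout this section. Write the points of $\{0,1\}^d$ as $(u,z)$, with $h\ge k+1$ *marker* coordinates $u$ and $n=d-h$ further coordinates $z$. Let $e_j$ be the point whose only nonzero coordinate is $z_j$, and let $\mathbf 0$ and $\mathbf 1$ be the constant points.

For $B\subseteq[n]$, the target $C_B$ has upper corner $\sum_{j\in B}e_j$. Thus every point with $u\ne0$ is negative, and $e_j$ is positive exactly when $j\in B$.

Fix a number $W$ with $1\le W\le n$ and $2^kW\le rs$, and put $\eta=128s\epsilon\le1$. An instance from the distribution $D_B$ has one of four types. An instance of type *probe* or *trap* is *active* with probability $\eta$, and then draws a uniform *index* $j\in[n]$.

| Type | Probability | Point |
|---|---|---|
| centre | $\frac1{4r}$ | $\mathbf 0$ |
| probe | $\frac1{4rs}$ | $e_j$ if active and $j\in B$; otherwise $\mathbf 0$ |
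| trap | $\frac{2^kW}{32rs}$ | $(u,0)+e_j$ if active; otherwise $\mathbf 1$ |
| noise | the rest, at least $\frac12$ | a random point with nonzero marker part |

For an active trap, $u$ is supported on the first $k+1$ markers. It is uniform among such strings of odd weight if $j\in B$, and of even weight if $j\notin B$. The noise distribution will be chosen later and does not depend on $B$. Centres and probes are always positive, while traps and noise are always negative.

Probes with a given index occur about $m\epsilon/d$ times. We will hide them in fluctuations of order $\sqrt{mr}/k$. The traps penalize the learner for wrongly including an index, but their contribution to the expected $k$-marginals does not depend on $B$.

For a hypothesis $\hat C$ let $\hat B=\{j:e_j\in\hat C\}$.

**Lemma 2.1** *If $\hat C$ has error less than $\epsilon$ for $D_B$ and $C_B$, then $|B\setminus\hat B|<n/8$ and $|\hat B\setminus B|<n/W$.*

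*Proof.* Let $p'$ be the probability that an instance lies outside $C_B\cup\hat C$. An example is negative with probability at least $1/2$, so $(p')^r\ge1/2-\epsilon\ge1/4$. An example is misclassified if one instance lies in $C_B\triangle\hat C$ and the others lie outside both sets. Hence $D_B(C_B\triangle\hat C)<4\epsilon/r$. The point $e_j$ has mass $32\epsilon/(rn)$ if $j\in B$, and mass $4\epsilon W/(rn)$ otherwise. □

Let $\Pr_B$ denote probability when the learner is run on $D_B$ and $C_B$.

**Lemma 2.2** *Suppose a learner has accuracy $\epsilon$ and confidence $\delta$, and that*

$$\Pr\nolimits_{B\cup\{i\}}(A)\le\tfrac18+\sqrt{e^\chi\Pr\nolimits_B(A)}\tag{2}$$

*for all $B$, all $i\notin B$ and all events $A$ determined by its output. Then $e^\chi\ge W/64$. If $W=n$, then $e^\chi\ge n/(32\delta)$.*

*Proof.* For each of the $n2^{n-1}$ pairs $(B,i)$ with $i\notin B$, let

$$A_{B,i}=\{\,i\in\hat B\ \text{ and }\ |\hat B\setminus(B\cup\{i\})|<n/W\,\}.$$

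By Lemma 2.1, every $B'\subseteq[n]$ satisfies

$$\sum_{i\in B'}\Pr\nolimits_{B'}(A_{B'\setminus\{i\},i})\ge\tfrac12(|B'|-n/8).$$

So the average of $\Pr_{B\cup\{i\}}(A_{B,i})$ over all pairs is at least $3/8$. Let $\pi$ be the average of $\Pr_B(A_{B,i})$. Then (2) and concavity of the square root give $e^\chi\pi\ge1/16$.

For fixed $B$, at most $n/W+1\le2n/W$ of the events $A_{B,i}$ occur together, so $\pi\le4/W$. If $W=n$, at most one of them occurs, and by Lemma 2.1 only when the learner fails on $C_B$. In that case $\pi\le2\delta/n$. □

### 2.2 Hiding a shift in binomial noise

The next lemma says that a small random integer shift of a binomial vector is visible mainly through its mean.

**Lemma 2.3** *Let $Y$ be a finite set, let $L\ge2$, and let $R\ge cL^4$ for a sufficiently large constant $c$. Let $N\in\mathbf Z^Y$ have independent coordinates $N_y\sim\mathrm{Bin}(R_y,\frac12)$ with $R_y\ge R$. Let $S,S'\in\mathbf Z^Y$ be random vectors, independent of $N$, with $\ell_1$-norm at most $L$. Suppose their laws have total variation distance at most $\rho$, and put $\mu=\mathbf ES-\mathbf ES'$.*

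*Let $P$ and $Q$ be the laws of $N+S$ and $N+S'$. Then there is a set $G$ on which $Q$ is positive, such that $P(G^c),Q(G^c)\le2|Y|e^{-L^2/2}$ and*

$$\sum_{x\in G}\frac{(P(x)-Q(x))^2}{Q(x)}=O\left(\sum_y\frac{\mu_y^2}{R_y}+\frac{\rho^2L^8}{R^2}\right).$$

*Proof.* Let $G=\{x\in\mathbf Z^Y:|x_y-R_y/2|\le L\sqrt{R_y}\text{ for all }y\}$. Leaving $G$ requires $|N_y-R_y/2|\ge L\sqrt{R_y}/2$ for some $y$, so Hoeffding's inequality gives the bounds on $G^c$.

Let $b$ be the law of $N$. Fix $x\in G$ and put $\xi_y=4(x_y-R_y/2)/R_y$. For $|j-x_y|\le L$, Taylor expansion gives

$$\ln\frac{\binom{R_y}{j-1}}{\binom{R_y}{j}}=\ln\frac j{R_y-j+1}=\xi_y+O(L^2/R).$$

Let $v$ be an integer vector with $\|v\|_1\le L$. Moving from $x$ to $x-v$ in unit steps, we get

$$\ln\frac{b(x-v)}{b(x)}=\langle v,\xi\rangle+O(L^3/R).$$

Since $|\langle v,\xi\rangle|\le4L^2/\sqrt R$, it follows that

$$\frac{b(x-v)}{b(x)}=1+\langle v,\xi\rangle+O(L^4/R),$$

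and this ratio is at least $1/2$.

Now average over $v=S$ and over $v=S'$. The two averages of the remainder differ by $O(\rho L^4/R)$. Therefore $Q(x)\ge b(x)/2$ and

$$|P(x)-Q(x)|\le b(x)\left(|\langle\mu,\xi\rangle|+O(\rho L^4/R)\right).$$

Under $b$ the $\xi_y$ are independent with mean $0$ and variance $4/R_y$. Squaring and summing gives the claim. □

To apply the lemma we must express the marginals of a pool through a shifted binomial vector. Each noise instance will be generated by first choosing which elements of a finite set $Y$ it *serves*. Let $\omega$ record the types of all instances in the sample, together with these choices. It does not record which probes and traps are active. The law of $\omega$ does not depend on $B$, and $\omega$ determines all labels.

**Definition 2.4** *An* encoding of size $\Gamma\ge1$ *attaches to each pool a random vector $N+S\in\mathbf Z^Y$. Given $\omega$, the vectors of different pools are independent and satisfy the following conditions.*

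*(a) The $k$-marginals of the pool are a function of $\omega$ and $N+S$. This function does not depend on $B$.*

*(b) The vector $N$ is independent of $S$ and has independent coordinates $N_y\sim\mathrm{Bin}(R_y,\frac12)$. Here $R_y$ is the number of noise instances in the pool that serve $y$. A noise instance serves $y$ with probability $\nu(y)\ge1/\Gamma$.*

*(c) The vector $S$ is a sum of independent contributions of $\ell_1$-norm at most $\Gamma$, one from each active probe or trap. The law of a contribution depends only on its type, its index $j$, and whether $j\in B$.*

*(d) Adding $j$ to $B$ does not change the mean contribution of a trap with index $j$. It changes that of a probe with index $j$ by a vector $\psi_j$ with $\sum_y\psi_j(y)^2/\nu(y)=O(k^2)$.*

Write $\ell=\ln m_0$. By (1) we have $\ell\ge14$.

**Lemma 2.5** *Suppose there is an encoding of size $\Gamma$, and put $K=3\cdot2^kW\ell$ and $L=K\Gamma$. Assume that $m\le m_0$, $k\le n$, $|Y|\le e^L$, and $rs\ge cL^{10}$ for a sufficiently large constant $c$. Assume also that $s=1$ or $s\ge200\ell$. Then every $(k,s)$-learner satisfies (2) with*

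$$\chi=\frac18+O\left(\frac{mk^2\epsilon^2}{n^2r}\right).$$

*Proof.* Splitting a block only gives the learner more information. So we may assume that every block has between $s$ and $2s-1$ examples. Call a block *good* if it contains at most $K$ probes and traps in total, and each of its nonempty pools has $R_y\ge\nu(y)rs/128$ for all $y$. This property depends only on $\omega$.

*Most blocks are good.* We use Chernoff bounds. The number of probes and traps in a block has mean at most $2^kW/2$, so it exceeds $K$ with probability at most $2^{-K}\le e^{-4\ell}$.

Next, except with probability $2e^{-3\ell}$, each nonempty pool contains at least $rs/32$ negative instances. For $s=1$ this holds because the expected number of positive instances is at most $1/2$, while $r\ge L^{10}$. For $s\ge200\ell$, an example has no positive instance with probability at least $1/2$, and exactly one with probability at least $1/8$. Except with probability $2e^{-s/64}$, the block has at least $s/16$ examples of each kind. Each of these supplies at least $r/2$ negative instances.

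Now condition on which instances are positive. The others independently serve $y$, each with probability at least $\nu(y)/2$. In a pool with at least $rs/32$ negative instances, the bound on $R_y$ therefore fails with probability at most $e^{-rs/(512\Gamma)}$. Summing over both pools and all $y$, we find that a block is good with probability at least $1-e^{-2\ell}$.

*One pool.* Fix $B$ and $i\notin B$. Fix also $\omega$ and a nonempty pool of a good block, and let $a$ be the number of probes in the block. Let $P$ and $Q$ be the laws of $N+S$ under $B\cup\{i\}$ and $B$, respectively.

The two shifts have norm at most $L$. They can be coupled to agree unless some probe or trap is active with index $i$, so we may take $\rho=K\eta/n$. By (d), their means differ by $a'\eta\psi_i/n$, where $a'\le a$ is the number of probes in the pool.

Apply Lemma 2.3 with $R=rs/(128\Gamma)$. Then $P(G^c),Q(G^c)\le e^{-2\ell}$, and

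$$\frac{\rho^2L^8}{R^2}=O\left(\frac{\eta^2L^{10}}{n^2(rs)^2}\right)=O\left(\frac{\eta^2}{n^2rs}\right).$$

Since $\sum_GP^2/Q\le1+Q(G^c)+\sum_G(P-Q)^2/Q$, we obtain

$$\sum_G\frac{P^2}Q\le1+\Delta,\qquad\text{where}\quad \Delta=e^{-2\ell}+O\left(\frac{(a^2+1)k^2\eta^2}{n^2rs}\right).$$

In a good block $a\le L$, so $\Delta\le1$. The product of these bounds over its two pools is thus at most $1+3\Delta$.

*The whole sample.* Give the learner $\omega$ and all vectors $N+S$. By (a) it can recover its original input from them. Let $\mathcal G$ be the event that all blocks are good and the vector of every nonempty pool lies in its set $G$. Then

$$\Pr\nolimits_{B\cup\{i\}}(\mathcal G^c)\le3me^{-2\ell}\le1/8.$$

The Cauchy–Schwarz inequality and the independence of the blocks give

$$\Pr\nolimits_{B\cup\{i\}}(A\cap\mathcal G)^2\le\Pr\nolimits_B(A)\prod_{\text{blocks}}\mathbf E(1+3\Delta).$$

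The number $a$ is binomial with mean at most $1/2$, so $\mathbf Ea^2\le1$. There are at most $m/s$ blocks, and $\eta=128s\epsilon$. Hence the product is at most $e^\chi$. □

### 2.3 Constructing an encoding for $k$-marginals

In this subsection $h=2k^2$, so $n\ge d/2$. Let $\mathcal P_k$ be the space of polynomial functions of degree at most $k$ on $\{0,1\}^d$. Its dimension is at most $(d+1)^k$. The sums over a pool of all $f\in\mathcal P_k$ determine its $k$-marginals. For $Y\subseteq\{0,1\}^d$ and $v\in\mathbf R^Y$, write $\langle v,f\rangle=\sum_{y\in Y}v(y)f(y)$.

We first imitate a probe by a real combination of negative points.

**Lemma 2.6** *There are a set $Y\subseteq\{(u,z):u\ne0\}$ containing all points with at most $k$ zeros, a distribution $\nu$ on $Y$ with $\nu(y)\ge d^{-O(k)}$ for all $y$, and vectors $\psi_1,\dots,\psi_n\in\mathbf R^Y$ such that*

$$\langle\psi_j,f\rangle=f(e_j)-f(\mathbf 0)\quad\text{for all }f\in\mathcal P_k,\qquad\sum_y\frac{\psi_j(y)^2}{\nu(y)}=O(k^2).$$

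*Proof.* Consider the $k+1$ nodes $E=\{2\}\cup\{1^2,\dots,k^2\}\subseteq[h]$. By Lagrange interpolation, every univariate polynomial $F$ of degree at most $k$ satisfies

$$F(0)=\sum_{w\in E}\lambda_wF(w),\qquad\text{where}\quad\lambda_w=\prod_{w'\in E\setminus\{w\}}\frac{w'}{w'-w}.$$

Using $\sum_{j\ge2}1/(j^2-2)\le1$, we have

$$|\lambda_{j^2}|=\frac2{|j^2-2|}\cdot\frac{2\,(k!)^2}{(k-j)!\,(k+j)!}\le\frac4{|j^2-2|},\qquad|\lambda_2|=\prod_{j=2}^k\left(1+\frac2{j^2-2}\right)\le e^2,$$

and so $\sum_w|\lambda_w|\le16$.

Let $\sigma_{w,t}$ be the distribution in which $u$ is uniform of weight $w$ and the bits of $z$ are independent with mean $t$. For $f\in\mathcal P_k$ and $j\in[n]$ put

$$F(w,t)=\mathbf E_{\sigma_{w,t}}\left[f|_{z_j=1}-f|_{z_j=0}\right].$$

A product of $a$ distinct markers has mean $\binom wa/\binom ha$. Hence $F$ is a polynomial of degree at most $k$ in each variable, and $F(0,0)=f(e_j)-f(\mathbf 0)$. For $1/(2h)\le t\le1/2$, the Cauchy–Schwarz inequality gives

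$$F(w,t)^2=\left(\frac{\mathbf E_{\sigma_{w,t}}[f\cdot(z_j-t)]}{t(1-t)}\right)^2\le\frac{\mathbf E_{\sigma_{w,t}}f^2}{t(1-t)}\le8k^2\,\mathbf E_{\sigma_{w,t}}f^2 .$$

Interpolating in both variables gives $F(0,0)=\sum_{w,w'\in E}\lambda_w\lambda_{w'}F(w,w'/(2h))$. Let $\nu_0$ be the mixture of the distributions $\sigma_{w,w'/(2h)}$ with weights proportional to $|\lambda_w\lambda_{w'}|$. It does not depend on $j$, it is supported on points with $u\neq0$, and

$$(f(e_j)-f(\mathbf 0))^2\le16^4\cdot8k^2\,\mathbf E_{\nu_0}f^2.\tag{3}$$

By Carathéodory's theorem, some distribution $\nu_1$ on at most $(d+1)^{2k}$ points of the support of $\nu_0$ has the same expectations on $\mathcal P_{2k}$. Let $Y$ consist of these points and all points with at most $k$ zeros. The latter have $u\ne0$ because $h>k$. Let $\nu$ be the average of $\nu_1$ and the uniform distribution on $Y$.

By (3), the functional $f\mapsto f(e_j)-f(\mathbf 0)$ on $\mathcal P_k$ has norm $O(k)$ with respect to $L^2(\nu)$. It is therefore the inner product with a function $g_j$ of norm $O(k)$. Take $\psi_j(y)=\nu(y)g_j(y)$. □

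Since the learner sees exact counts, we need integer combinations. The next construction randomizes them so that every outcome has exactly the right marginals, while the mean remains $\psi_j$.

**Lemma 2.7** *For $h=2k^2$ there is a noise distribution with an encoding of size $\Gamma=d^{O(k)}$ and $|Y|\le\Gamma$.*

*Proof.* Take $Y$, $\nu$ and $\psi_j$ from Lemma 2.6. A noise instance serves one element $y$, drawn from $\nu$, and tosses a fair coin. It equals $y$ on heads and $\mathbf 1$ on tails. Let $N_y$ count the heads among the instances of the pool that serve $y$. This gives (b).

Let $y_J$ be the point whose set of zero coordinates is $J$. Expanding $f\in\mathcal P_k$ in the variables $1-x_i$ gives

$$f(x)=\sum_{|I|\le k}\ \prod_{i\in I}(1-x_i)\sum_{J\subseteq I}(-1)^{|I\setminus J|}f(y_J).$$

Collect the coefficients of the values $f(y_J)$ into a vector $U(x)\in\mathbf Z^Y$. Then $\langle U(x),f\rangle=f(x)$ and $\|U(x)\|_1\le2^k(d+1)^k$. Each coordinate of $U$, as a function of $x$, belongs to $\mathcal P_k$.

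An active trap at the point $x$ contributes $U(x)-U(\mathbf 1)$. Any $k$ of its $k+1$ random marker bits are uniform under either parity. So its mean contribution does not depend on $B$.

An active probe with index $j\notin B$ contributes $0$. If $j\in B$, round each coordinate of $\psi_j$ randomly to a neighbouring integer, obtaining $\tilde\psi$ with $\mathbf E\tilde\psi=\psi_j$. The probe contributes the integer vector

$$V=U(e_j)-U(\mathbf 0)+\tilde\psi-\sum_{y\in Y}\tilde\psi(y)U(y).$$

For every outcome of the rounding, $\langle V,f\rangle=f(e_j)-f(\mathbf 0)$ for all $f\in\mathcal P_k$. Applying Lemma 2.6 to the coordinates of $U$ gives $\sum_y\psi_j(y)U(y)=U(e_j)-U(\mathbf 0)$. Hence $\mathbf EV=\psi_j$. Also $\|\psi_j\|_1=O(k)$ by Cauchy–Schwarz, so $\|V\|_1\le d^{O(k)}$. This proves (c) and (d).

Finally, let the pool contain $a_+$ positive and $a_-$ negative instances. These numbers are determined by $\omega$. Taking $f=1$ above shows that $\sum_yS_y=0$. Thus the sum of any $f\in\mathcal P_k$ over the pool equals

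$$a_+f(\mathbf 0)+a_-f(\mathbf 1)+\sum_y(N_y+S_y)\bigl(f(y)-f(\mathbf 1)\bigr),$$

which proves (a). □

### 2.4 Proofs of Theorems 1.3 and 1.4

In both proofs we may assume $m\le m_0$. We may also assume that $s=1$ or $s\ge200\ell$, because otherwise we can replace $s$ by $1$. This divides $rs$ by less than $\ell^4$. It therefore lowers the exponent $c_1$ or $c_3$ by at most $4$, and changes $\ln(rs)$ by at most a factor of $2$ when that exponent is at least $8$.

**Proof of Theorem 1.3.** Take $h=2k^2$, $W=n$, and the encoding of Lemma 2.7. Then $L=(d^k\ell)^{O(1)}$, so Lemma 2.5 applies when $c_1$ is large enough. Since $n\ge d/2$ and $d/\delta\ge512$, Lemma 2.2 gives

$$\frac18+O\left(\frac{mk^2\epsilon^2}{d^2r}\right)\ge\ln\frac d{64\delta}\ge\frac13\ln\frac d\delta .$$

The right side is at least $2$, and the theorem follows. □

**Proof of Theorem 1.4.** For $d<515$ the claim follows from Theorem 1.3 when $c_3$ is large enough. Otherwise take $h=3$. A noise instance has its third marker equal to $1$ and independent fair bits elsewhere. Let $Y$ be the set of these other $d-1$ coordinates. Every noise instance serves all of $Y$, so $\nu(y)=1$.

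Let $N$ be the sum of the noise instances of the pool, restricted to $Y$. An active probe or trap contributes its own point, restricted to $Y$. Then $\omega$ and $N+S$ determine all coordinate sums, and hence the $1$-marginals. The first two markers of an active trap have mean $1/2$ under either parity, and $\psi_j$ is a unit vector. So this is an encoding of size $3$, with $L=18W\ell$ and $|Y|\le e^\ell$.

Choose $W=\min\{n,(rs)^{1/20}\}$. For large $c_3$ we have $W\ge512$ and $rs\ge cL^{10}$. Lemmas 2.5 and 2.2 give

$$\frac18+O\left(\frac{m\epsilon^2}{d^2r}\right)\ge\ln\frac W{64}\ge\frac13\ln W.$$

The right side is at least $2$ and is $\Omega(\ln\min\{d,rs\})$. □

## 3 A matching algorithm

### 3.1 Basic idea

Auer's algorithm places each side of the rectangle separately and bounds the lost mass by a sum over the sides. An instance beyond many sides adds noise to many estimates. We reduce the weight of such instances, using a polynomial so that $k$-marginals still suffice. Put $M=d/k^2\ge4$.

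**Lemma 3.1** *There is a polynomial $g$ of degree at most $k-1$ such that, for $0<w\le d$,*

$$\tfrac18\min\{1,M/w\}\le g(w)\le\min\{1,M/w\}.$$

*Proof.* Write $w=d\sin^2\varphi$ with $0<\varphi\le\pi/2$, and set

$$g(w)=\frac1{k^3}\sum_{j=1}^k\frac{\sin^2j\varphi}{\sin^2\varphi}.$$

Each $\sin^2j\varphi$ is a polynomial of degree $j$ in $\sin^2\varphi$ without constant term, which gives the degree bound. The upper bound follows from $\sin^2j\varphi\le\min\{j^2\sin^2\varphi,1\}$.

If $k\varphi\le\pi/2$, then $\sin j\varphi\ge(2j/\pi)\sin\varphi$, so $g(w)\ge4/(3\pi^2)>1/8$. Otherwise $\sin\varphi>1/k$, and

$$\sum_{j=1}^k\sin^2j\varphi=\frac{2k+1}4-\frac{\sin((2k+1)\varphi)}{4\sin\varphi}\ge\frac k4 .$$

In this case $g(w)\ge M/(4w)$. □

Let $p=D(\mathbf R^d\setminus C)$, $q=p^r$ and $\kappa=p^{r-1}$. Put $\lambda=\ln(9dT/\delta)$. The algorithm has $T$ rounds, each using a new block of

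$$m_1=\left\lceil7200^2\,T^2dMr\lambda/\epsilon^2\right\rceil$$

examples. In each round, $\hat q$ is the fraction of negative examples in the block, $\hat p=\hat q^{1/r}$, and $\hat\kappa=\hat p^{r-1}$. As in [Auer, 2000], the algorithm outputs $\mathbf R^d$ if $\hat q<3\epsilon/4$ in the first round. It does the same if $\hat q=0$ in a later round.

Otherwise it maintains a corner $\hat b$, initially $\mathbf 0$. At the start of a round let $w(x)=|\{i:x_i>\hat b_i\}|$. For $t\ge\hat b_i$ define

$$f_{i,t}(x)=g(w(x))\,\mathbb 1[x_i>t].$$

Let $\alpha_i(t)$ be the mean of $f_{i,t}$ under $D$, and let $\gamma_i(t)$ be its mean conditioned on $x\notin C$. Then

$$\beta_i(t):=\mathbf E_D\left[f_{i,t}\mathbb 1_C\right]=\alpha_i(t)-p\gamma_i(t).$$

Let $\hat\alpha_i(t)$ be the average of $f_{i,t}$ over all instances of the block, and $\hat\gamma_i(t)$ its average over the instances of the negative examples. Put $\hat\beta_i=\hat\alpha_i-\hat p\hat\gamma_i$. The round ends by replacing all $\hat b_i$ simultaneously with

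$$\hat b_i'=\min\{t\ge\hat b_i:\hat\beta_i(t)\le\tau_i\},\qquad\text{where}\quad\tau_i=\frac{\epsilon}{200\,TMr\hat\kappa}\left(\hat\alpha_i(\hat b_i)+\frac Md\right).$$

The minimum exists because $\hat\beta_i$ is a right-continuous step function that is eventually zero. After $T$ rounds the output is $\hat C=\prod_i[0,\hat b_i]$.

Each $f_{i,t}$ is a linear combination of functions of at most $k$ coordinates. So the algorithm is a $(k,m_1)$-learner.

### 3.2 Accuracy of the estimates

We use a standard weighted form of uniform convergence for thresholds.

**Lemma 3.2** *Let $x^1,\dots,x^n$ be independent copies of a random point $x$. Let $\phi$ take values in $[0,1]$, with $\mathbf E\phi(x)=v$. For a fixed coordinate $i$ and $0<\theta\le1/2$, with probability at least $1-4e^{-\lambda}$,*

$$Z:=\sup_t\left|\frac1n\sum_l\phi(x^l)\mathbb 1[x_i^l>t]-\mathbf E\,\phi(x)\mathbb 1[x_i>t]\right|\le4\theta v+\frac\lambda{\theta n}.$$

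*Proof.* Symmetrize with independent random signs $\sigma_l$. After the points are sorted by coordinate $i$, the symmetrized supremum is at most the largest absolute partial sum of the terms $\sigma_l\phi(x^l)/n$. Lévy's maximal inequality gives

$$\mathbf Ee^{\theta nZ}\le2\,\mathbf Ee^{2\theta|\sum_l\sigma_l\phi(x^l)|}\le4\bigl(\mathbf E\cosh(2\theta\phi(x))\bigr)^n\le4e^{4\theta^2vn}.$$

Markov's inequality completes the proof. □

**Lemma 3.3** *Suppose $q\ge\epsilon/2$. In each round, conditioned on the earlier rounds, the following holds with probability at least $1-(8d+2)e^{-\lambda}$. The ratios $\hat q/q$ and $\hat\kappa/\kappa$ lie in $[\frac12,\frac32]$, and $|\hat\beta_i(t)-\beta_i(t)|\le\tau_i$ for all $i$ and all $t\ge\hat b_i$.*

*Proof.* Put $\theta=\epsilon/(7200\,TMr\kappa)$. Since $\kappa\ge q\ge\epsilon/2$, we have $\theta\le1/8$. The choice of $m_1$ ensures that

$$\frac{\lambda}{\kappa m_1r}\le\frac{\theta^2M}d.\tag{4}$$

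By Chernoff's bound, $|\hat q/q-1|\le\sqrt{3\lambda/(qm_1)}\le1/2$ except with probability $2e^{-\lambda}$. Then $\hat p/p$ and $\hat\kappa/\kappa$ also lie in $[\frac12,\frac32]$. Using (4) and the inequality $|x^{1/r}-1|\le2|x-1|/r$ for $x\ge1/2$, we get

$$|\hat p-p|\le4\theta\sqrt{pM/d}.$$

Let $v_i=\alpha_i(\hat b_i)$ and $V_i=v_i+M/d$. Since $\gamma_i(t)\le\min\{1,v_i/p\}\le\sqrt{v_i/p}$, we have $|\hat p-p|\,\gamma_i(t)\le2\theta V_i$.

Apply Lemma 3.2 twice with $\phi=f_{i,\hat b_i}$. The first application is to all $m_1r$ instances. The second is to the instances of the negative examples. There are at least $qm_1r/2$ of these, and given the labels they are independent draws from $D$ conditioned on $x\notin C$. By (4), except with probability $8de^{-\lambda}$, all $i$ and $t\ge\hat b_i$ satisfy

$$|\hat\alpha_i(t)-\alpha_i(t)|\le4\theta V_i,\qquad p\,|\hat\gamma_i(t)-\gamma_i(t)|\le4\theta V_i .$$

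Together these bounds give $|\hat\beta_i(t)-\beta_i(t)|\le(4+6+2)\theta V_i=12\theta V_i$. They also give $\hat\alpha_i(\hat b_i)+M/d\ge V_i/2$. With $\hat\kappa\le\frac32\kappa$ this implies $\tau_i\ge12\theta V_i$. □

### 3.3 Proof of Theorem 1.5

By Hoeffding's inequality, the first round has $|\hat q-q|\le\epsilon/4$ except with probability $2e^{-\lambda}$. If the algorithm then stops, its error is $q<\epsilon$. Otherwise $q\ge\epsilon/2$, and we may assume that the conclusion of Lemma 3.3 holds in every round. The total failure probability is at most $(8d+4)Te^{-\lambda}\le\delta$.

Since $\beta_i(b_i)=0$, induction over the rounds shows that $\hat b_i\le b_i$ throughout. Hence $\hat C\subseteq C$.

Consider one round, and let $w'(x)=|\{i:x_i>\hat b_i'\}|$. The sum $\sum_i\hat\alpha_i(\hat b_i)$ is an average of values $w\,g(w)$, so it is at most $M$ by Lemma 3.1. Therefore

$$\mathbf E_D\left[\mathbb 1_C\,g(w)\,w'\right]=\sum_i\beta_i(\hat b_i')\le2\sum_i\tau_i\le\frac\epsilon{25\,Tr\kappa}.$$

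Call $x\in C$ *exceptional* in this round if $w'(x)\ge\max\{1,w(x)/M\}$. For such a point, Lemma 3.1 gives $g(w)w'\ge1/8$. So the exceptional points have mass less than $\epsilon/(3Tr\kappa)$.

At every other point of $C$, the round makes $w$ zero or divides it by more than $M$. Also $w$ never increases, and $M^T\ge d$. Thus every point of $C\setminus\hat C$ is exceptional in some round, and

$$\zeta:=D(C\setminus\hat C)\le\frac\epsilon{3r\kappa}.$$

Since $\epsilon/(3q)\le2/3$, the error of $\hat C$ is

$$(p+\zeta)^r-p^r\le q\left(e^{\epsilon/(3q)}-1\right)\le\frac{2\epsilon}3<\epsilon .$$

The sample size is $m=Tm_1=O(T^3m_0/k^2)$, because $dM=d^2/k^2$ and $\lambda=O(\ln(d/\delta))$. In each round it suffices to compute the weights, sort the instances along every coordinate, and form running sums. As $r\le m$, this takes $O(drm\log m)$ arithmetic operations in total. □

## 4 Conclusion and open problems

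Under the assumptions of Theorem 1.3, every factor in Auer's bound, including the logarithm, is forced by the statistics that his algorithm uses. Marginals of any fixed dimension improve only the constant. For $k\le d^{0.49}/2$, marginals of dimension $k$ save a factor of exactly $\Theta(k^2)$.

Two gaps remain. When $k$ is close to $\sqrt d/2$, our bounds differ by the factor $T^3=O(\log^3d)$. Also, the marginals of a single example reveal all its instances when $r<2^k$, whereas Theorem 1.3 with $s=1$ needs $r\ge(d^k\ln m_0)^{c_1}$. For $k\ge2$ we do not know the sample complexity between these two ranges.

## References

[Auer, 2000] Auer, P. (2000). On learning from ambiguous information. *Electronic Colloquium on Computational Complexity*, Report No. 66.

[Auer et al., 1997] Auer, P., Long, P. M., and Srinivasan, A. (1997). Approximating hyper-rectangles: Learning and pseudo-random sets. In *Proc. 29th ACM Symposium on Theory of Computing*, pages 314–323.

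[Ben-David and Dichterman, 1998] Ben-David, S. and Dichterman, E. (1998). Learning with restricted focus of attention. *Journal of Computer and System Sciences*, 56(3):277–298.

[Blum and Kalai, 1998] Blum, A. and Kalai, A. (1998). A note on learning from multiple-instance examples. *Machine Learning*, 30(1):23–29.

[Blumer et al., 1989] Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965.

[Diakonikolas et al., 2023] Diakonikolas, I., Diakonikolas, J., Kane, D. M., Wang, P., and Zarifis, N. (2023). Information-computation tradeoffs for learning margin halfspaces with random classification noise. arXiv:2306.16352.

[Dietterich et al., 1997] Dietterich, T. G., Lathrop, R. H., and Lozano-Pérez, T. (1997). Solving the multiple instance problem with axis-parallel rectangles. *Artificial Intelligence*, 89(1–2):31–71.

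[Linial and Nisan, 1990] Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion. *Combinatorica*, 10(4):349–365.

[Sabato and Tishby, 2012] Sabato, S. and Tishby, N. (2012). Multi-instance learning with any hypothesis class. *Journal of Machine Learning Research*, 13:2999–3039.

[Špalek, 2008] Špalek, R. (2008). A dual polynomial for OR. arXiv:0803.4516.
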